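\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{definite}{Definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\begin{frontmatter}
\title{Coded Sparse Embedding for Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of a sparse random projection from $\R^n$ to $\R^d$ is governed by the
number $s$ of nonzeros per column. For relative error $\epsilon$, failure
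probability $\delta=e^{-\ell}$ and the optimal dimension
$d=\Theta(\epsilon^{-2}\ell)$, the least possible $s$ is known to lie between
$\epsilon^{-1}\ell/\ln(1/\epsilon)$ (Nelson and Nguyen) and $\epsilon^{-1}\ell$
(Kane and Nelson), up to constants. This paper shows that neither bound is sharp
in general. A sparser matrix is built by sampling Reed--Solomon codewords without
replacement, and a stronger lower bound is proved for arbitrary real matrices.
When $d\ln^3d\le\min\{n,1/\delta\}\le d^{O(1)}$, the two results match, and the
optimal sparsity is $\Theta(\epsilon^{-1}(\sqrt{\ell}+\ell/\ln(1/\epsilon)))$.
For all $n\ge1/\delta\ge d\ln^3d$, the lower bound is
$\Omega(\epsilon^{-1}\ell/\sqrt{\ln(1/\epsilon)})$. Both results extend to larger
target dimensions and to finite point sets.
\end{abstract}

\begin{keyword}
dimensionality reduction \sep random projection \sep sparse \sep
Reed--Solomon code \sep lower bound
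\end{keyword}
\end{frontmatter}

\section{Introduction}
Dimensionality reduction is a standard first step in clustering, classification
and regression on high dimensional data. Random projection (RP) performs it
without looking at the data. A dataset $X\in\R^{m\times n}$ is replaced by
$\hat X=XR^\top$, where the random matrix $R\in\R^{d\times n}$ preserves the norm
of each fixed vector up to $1\pm\epsilon$ with probability $1-\delta$. Write
$\ell=\ln(1/\delta)$. The dimension $d=O(\epsilon^{-2}\ell)$ is sufficient
\cite{JL} and optimal \cite{JW}, and the dimension needed for finite point sets is
now known as well \cite{LN,Jain}. If $R$ has $s$ nonzeros per column, the product
takes $O(s\cdot nnz(X))$ operations. It is therefore natural to ask how small $s$
can be.

Many sparse matrices have been designed for this purpose. Following
\cite{Ach,DKS}, Kane and Nelson \cite{KN} reached $s=O(\epsilon^{-1}\ell)$ and
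showed that their constructions cannot do better. Cohen \cite{Cohen} obtained
$s=O(\epsilon^{-1}\ell/\ln B)$ in dimension $B\epsilon^{-2}\ell$, and Jagadeesan
\cite{Jag} showed that this is essentially tight for uniformly random supports.
For sets of $m$ points, where $\ell$ is of order $\ln m$, H{\o}gsgaard et al.\
\cite{HKLNS} improved on \cite{KN} when $n=m^{o(1)}$. Heidary \cite{Hei} recently
established the conjectured parameters for embedding whole subspaces; for a single
vector they reduce to those of \cite{KN}. In the other direction, Nelson and
Nguyen \cite{NN} proved $s=\Omega(\epsilon^{-1}\ell/\ln(1/\epsilon))$, and
\cite{HKLNS} extended this bound to smaller $n$. Table \ref{tab} collects these
results.

\begin{table}[t]
\centering
\caption{Sparsity bounds in dimension $d=\Theta(\epsilon^{-2}\ell)$. Results stated
for $m$ points are listed with $\ell=\ln m$. The last two rows assume
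$\min\{n,1/\delta\}\ge d\ln^3d$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Reference&\#nonzeros per column&Further condition\\
\midrule
\cite{KN}&$O(\epsilon^{-1}\ell)$&\\
\cite{HKLNS}&$O(\epsilon^{-1}(\ell/\ln(1/\epsilon)+\ell^{2/3}\ln^{1/3}n))$&point sets\\
\cite{NN,HKLNS}&$\Omega(\epsilon^{-1}\ell/\ln(1/\epsilon))$&$d$ sufficiently below $n$\\
\midrule
This paper&$O(\epsilon^{-1}(\ell/\ln(1/\epsilon)+\ell^{1/2}\ln^{1/2}n))$&\\
This paper&$\Omega(\epsilon^{-1}\ell/\sqrt{\ln(1/\epsilon)})$&$n\ge1/\delta$\\
This paper&$\Theta(\epsilon^{-1}(\ell/\ln(1/\epsilon)+\ell^{1/2}))$&$\min\{n,1/\delta\}\le d^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

Chen, Zhou and Ma \cite{CZM} proposed the stable sparse subspace embedding (S-SSE),
in which the positions of the nonzeros are sampled without replacement. Their main
theorem \cite[Theorem 5.3]{CZM} asserts that $s=1$ then suffices in dimension
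$O(\epsilon^{-2}\ell)$. That assertion is false, as Section \ref{sec:old} shows.
Nevertheless, sampling without replacement does beat the known constructions when
it is applied to codewords instead of single rows. The contributions of this paper
are the following.
\begin{itemize}
\item A coded sparse embedding (CSE) is constructed and analyzed (Theorem
\ref{thm:upper}). For example, when $\delta=\epsilon^{K}$ with $K$ fixed, it has
optimal dimension and $O(\epsilon^{-1}\sqrt\ell)$ nonzeros per column.
\item A lower bound is proved for all distributions of real matrices (Theorem
\ref{thm:lower}). For $n\ge1/\delta$ it exceeds the bound of \cite{NN} by a factor
$\sqrt{\ln(1/\epsilon)}$. It also applies to matrices chosen after seeing the data
(Corollary \ref{cor:points}).
\item The two bounds determine the tradeoff between dimension and sparsity up to a
constant in three ranges of parameters (Corollary \ref{cor:tight}). One of them is
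the case in which $n$ or $1/\delta$ is polynomial in $d$.
\end{itemize}

Section 2 fixes the notation. Section 3 examines the S-SSE, and Section 4 defines
the CSE. Section 5 proves the upper and lower bounds, and Section 6 compares them.
Section 7 states what remains open.

\section{Preliminaries}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\e_i$ for the standard basis vectors and $\|\cdot\|$
for the Euclidean norm. Sums over $i\ne j$ run over ordered pairs. A matrix is
\emph{$s$-sparse} if each column has at most $s$ nonzeros. The letters $C,c$ denote
positive absolute constants that may change between occurrences. Put
\[
\ell=\ln\frac1\delta,\qquad B=\frac{\epsilon^2d}{\ell},\qquad
\Lambda=\ln\frac d\ell,\qquad N=\min\Big\{n,\frac{2}{\epsilon^2\delta}\Big\},\qquad
L=\ln N,\qquad\kappa=\frac L\Lambda .
\]
Thus $B$ is the factor by which $d$ exceeds $\epsilon^{-2}\ell$, and $N$ is the
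effective input dimension. From Section \ref{sec:prop} onward we assume
\begin{equation}\label{eq:range}
0<\epsilon\le\epsilon_0,\qquad0<\delta\le1/e,\qquad C_0\epsilon^{-2}\ell\le d\le N,
\end{equation}
where $C_0$ is a large and $\epsilon_0\le1/2$ a small absolute constant. These two
are chosen after all other constants. It follows from \eqref{eq:range} that $B$,
$\Lambda$ and $d$ are as large as we wish, and that
\begin{equation}\label{eq:facts}
1\le\ln B\le\Lambda\le\ln d\le L\le\ell+\Lambda,\qquad\ln B\le2\ell,\qquad\kappa\ge1.
\end{equation}
Our bounds are expressed through the function
\[
T(\beta)=\frac\ell\Lambda+\sqrt{\frac{\ell\kappa}{\ln\beta}} .
\]

\subsection{Theoretical basis of random projections}
\begin{definite}
A matrix $R\in\R^{d\times n}$ \emph{distorts} $\x\in\R^n$ if
$\big|\|R\x\|^2-\|\x\|^2\big|>\epsilon\|\x\|^2$. A random matrix is an
\emph{$(\epsilon,\delta)$-embedding} if it distorts each fixed $\x$ with
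probability at most $\delta$. We denote by $s^*=s^*(n,d,\epsilon,\delta)$ the least
$s$ for which an $s$-sparse $(\epsilon,\delta)$-embedding of size $d\times n$
exists.
\end{definite}
Using norms in place of squared norms, as in \cite{CZM}, changes $\epsilon$ by at
most a factor of 3. With $\delta=m^{-2}$, a union bound shows that all distances
among $m$ given points are preserved with probability at least $1/2$. For the
converse direction we use the following case of the net theorem of Haussler and
Welzl.

\begin{lem}[\cite{HW}]\label{lem:net}
For every finitely supported probability measure on $\R^D$ and every
$0<\gamma\le1/2$, some set of at most $C(D/\gamma)\ln(D/\gamma)$ points of its
support meets every open halfspace of measure greater than $\gamma$.
\end{lem}

\section{Stable sparse subspace embedding}\label{sec:old}
The S-SSE of \cite{CZM} draws $n$ row labels without replacement from
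$\lceil n/d\rceil$ copies of $[d]$. Column $i$ has an independent random sign in the
row given by the $i$-th label, and zeros elsewhere.

\begin{lem}\label{lem:sse}
Let $n>d$ and let $R$ be the S-SSE matrix. Then $\PP(R(\e_1+\e_2)=0)\ge1/(4d)$.
Moreover, $R$ distorts each fixed vector with probability at most
$2/(\epsilon^2d)$.
\end{lem}
\begin{proof}
Put $a=\lceil n/d\rceil\ge2$. Two given columns receive the same label with
probability $\pi=(a-1)/(ad-1)\in[1/(2d),1/d]$. Their signs are opposite with
probability $1/2$, which proves the first claim. For a unit vector $\x$, averaging
over the signs gives $\E(\|R\x\|^2-1)^2=2\pi\sum_{i\ne j}x_i^2x_j^2\le2/d$.
Chebyshev's inequality gives the second claim.
\end{proof}

The S-SSE therefore needs $d\ge1/(4\delta)$ whenever $d<n$, contrary to
\cite[Theorem 5.3]{CZM}. The proof given there fails in its last step, where the
universal constant of the Hanson--Wright inequality is taken to be proportional to
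$1/d$. The second claim of Lemma \ref{lem:sse} is the usual second moment bound for
hashing \cite{TZ}. Together with the identity matrix, it shows that $s^*=1$ for
$d\ge N$, which explains the upper limit in \eqref{eq:range}.

\section{Coded sparse embedding}
Algorithm \ref{alg} assigns to column $i$ a \emph{word} $f_i\in[q]^s$. The elements
of $[s]\times[q]$ are called \emph{cells}, and each cell consists of $r$ rows of the
matrix. Column $i$ \emph{occupies} the $s$ cells $(a,f_i(a))$, $a\in[s]$. We write
$\mathcal G_A$ for the event that no two columns share more than $A$ cells. The $s$
positions of a word are divided into $b$ \emph{blocks} of equal length.

\begin{algorithm}[ht]
\caption{\textbf{Coded Sparse Embedding (CSE)}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $X\in\R^{m\times n}$, a mode, and parameters $q,k,b,r,A$.
\ENSURE An $s$-sparse matrix $R$ with $sqr$ rows, and the reduced dataset $\hat X$.
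\STATE \emph{Polynomial mode} ($q$ a power of two, $k\le q$, $q^k\ge2n$, $s=bq$).
Independently for each block, sample $n$ polynomials of degree less than $k$ over
$\mathbb F_q$ without replacement. This block of $f_i$ is the table of values of the
$i$-th polynomial.
\STATE \emph{Random mode} ($k=1$, $s=b$). Sample all symbols $f_i(a)$ independently
and uniformly. Repeat the whole draw until $\mathcal G_A$ holds.
\STATE For each column $i$ and each cell $\omega$ that it occupies, draw
$\xi_{\omega i}$ independently and uniformly from $\{\pm\e_1,\dots,\pm\e_r\}$.
\STATE Put $\xi_{\omega i}/\sqrt s$ in the rows of $\omega$ in column $i$. Set all
other entries to zero.
\STATE Compute $\hat X=XR^\top$.
\end{algorithmic}
\end{algorithm}

\emph{\textbf{Remark 1}}. Placing independent signs on the supports of a code is due
to Kane and Nelson \cite[Section 3]{KN}. Incidence matrices of polynomials go back
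to Kautz and Singleton \cite{KS}, and DeVore \cite{DeV} used them for compressed
sensing. The analysis in \cite{KN} requires $s=\Omega(\epsilon^{-1}\ell)$, and
\cite[Remark 10]{KN} shows that the distance of the code alone cannot give more. We
pass this barrier by also using the random assignment of codewords to columns.

\emph{\textbf{Remark 2}}. A large error has two sources: two columns may share many
cells, or many large coordinates may meet in one cell. The code rules out the
first, and the random assignment makes the second unlikely. A similar separation
appears in the analyses of independent hashing by Houen and Thorup \cite{HT} and by
H{\o}gsgaard et al.\ \cite{HKLNS}. The term $\ell/\Lambda$ already occurs in both.

\section{Properties of the CSE}\label{sec:prop}
We show that the CSE loads its cells evenly, deduce that it preserves distances,
and then prove the lower bound.

\subsection{Stability of matrix}
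In Theorem \ref{thm:stable} and Lemma \ref{lem:tail}, the words come either from the
polynomial mode or from a single draw of the random mode, before any repetition. In
both cases the blocks are independent, and each block has at most $q^2$ cells and
the following properties.
\begin{itemize}
\item[(P1)] Its distribution is invariant under permutations of the columns.
\item[(P2)] Two columns share at most $k$ cells of the block.
\item[(P3)] Given $f_1,\dots,f_{i-1}$, column $i$ occupies $a\le k$ prescribed cells
of the block with probability at most $2q^{-a}$.
\end{itemize}
These are immediate in the random mode. In the polynomial mode, distinct polynomials
agree at fewer than $k$ points. At most $q^{k-a}$ polynomials pass through $a$
prescribed cells, and at least $q^k/2$ polynomials remain available at each step.

Put $w=\lceil q^{1/8}\rceil$ and $g_\nu=12\cdot2^\nu$. Cut $[n]$ into consecutive
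intervals $J_0,J_1,\dots$ with $|J_\nu|=wg_\nu$, the last one possibly shorter. A
column $i\in J_\nu$ is \emph{surplus} in a cell that it occupies if at least $g_\nu$
earlier columns of $J_\nu$ occupy that cell. For a given block, let $D_i$ be the
minimum of $k$ and the number of cells of the block in which $i$ is surplus. Let $W$
be the sum of the $D_i$ over all columns and all blocks.

\begin{thm}\label{thm:stable}
There is an absolute constant $q_0$ such that $\E q^{W/8}\le e^{b/q}$ whenever
$q\ge q_0$ and $k\le q^{1/8}$.
\end{thm}
\begin{proof}
Put $z=q^{1/8}$. Fix a block and an interval $J=J_\nu$, write $g=g_\nu$ and
$W_J=\sum_{i\in J}D_i$, and condition on the columns before $J$.

Expose the columns of $J$ in order. Just before column $i$, let $F$ be the number of
cells occupied by at least $g$ exposed columns of $J$. Counting pairs of columns
with (P2) gives $F\binom g2\le k\binom{wg}2$, so $F\le2kw^2\le8q^{3/8}$. By (P3),
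the conditional probability of $D_i\ge a$ is at most $2(F/q)^a$ for $1\le a\le k$.
Hence
\[
\E[z^{2D_i}\mid f_1,\dots,f_{i-1}]\le1+2\sum_{a\ge1}(z^2F/q)^a\le1+32q^{-3/8}.
\]
Since $|J|\le2q^{1/8}g$, it follows that $\E z^{2W_J}\le\exp(64q^{-1/4}g)\le2^g$.

If $W_J>0$, some cell is occupied by $g$ columns of $J$. By (P3) with $a=1$,
\[
\PP(W_J>0)\le q^2\binom{wg}{g}(2/q)^g\le q^2(2ew/q)^g.
\]
The Cauchy--Schwarz inequality now gives
\[
\E z^{W_J}\le1+\big(\PP(W_J>0)\,\E z^{2W_J}\big)^{1/2}
\le1+q(4ew/q)^{g/2}\le1+q^{1-g/4}.
\]
Finally, $\sum_\nu q^{1-g_\nu/4}\le1/q$. Multiplying the conditional bounds over the
intervals, and then over the $b$ blocks, proves the theorem.
\end{proof}

\subsection{Preservation of Euclidean distances}
We begin with two exponential moment estimates, obtained by standard subgaussian and
decoupling arguments.

\begin{lem}\label{lem:mgf}
Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on
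$\{\pm\e_1,\dots,\pm\e_r\}$, and put $\tau=2/\ln(2r)\le3$.
\begin{itemize}
\item[(i)] $\E e^{\langle\xi,\y\rangle}\le e^{\tau\|\y\|^2}$ for every $\y\in\R^r$.
\item[(ii)] If $\sum_ix_i^2\le\mu$ and $|\theta|\le1/(7\mu)$, then
\[
\E\exp\Big(\theta\sum_{i\ne j}x_ix_j\langle\xi_i,\xi_j\rangle\Big)
\le\exp\Big(16\tau\theta^2\sum_{i\ne j}x_i^2x_j^2\Big).
\]
\end{itemize}
\end{lem}
\begin{proof}
(i) Put $t=\|\y\|$. If $t\ge1/\tau$, the expectation is at most
$e^t\le e^{\tau t^2}$. Otherwise $e^t\le\sqrt{2r}$, and comparing power series gives
\[
\E e^{\langle\xi,\y\rangle}=1+\frac1r\sum_a(\cosh y_a-1)\le1+\frac{\cosh t-1}r
\le1+\frac{t^2e^t}{2r}\le1+\frac{t^2}{\sqrt{2r}}\le e^{\tau t^2}.
\]

(ii) For a uniformly random set $P$ of indices, let $U=\sum_{i\in P}x_i\xi_i$ and
$U'=\sum_{i\notin P}x_i\xi_i$. The quadratic form equals
$4\E_P\langle U,U'\rangle$. By Jensen's inequality it suffices to bound
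$\E e^{4\theta\langle U,U'\rangle}$ for a fixed $P$. Put
$\mu_1=\sum_{i\in P}x_i^2$, $\mu_2=\sum_{i\notin P}x_i^2$ and
$\gamma=16\tau\theta^2\mu_2$. By (i), this expectation is at most
$\E e^{\gamma\|U\|^2}$. Note that $\gamma\mu_1\le12/49<1/4$.

Given the positions of the nonzeros of the $\xi_i$, the coordinates $U_a$ are
independent Rademacher sums whose variances $v_a$ add up to $\mu_1$. With $G$
standard normal,
\[
\E e^{\gamma U_a^2}=\E e^{\sqrt{2\gamma}\,GU_a}\le\E e^{\gamma v_aG^2}
=(1-2\gamma v_a)^{-1/2}\le e^{2\gamma v_a}.
\]
Thus $\E e^{\gamma\|U\|^2}\le\exp(32\tau\theta^2\mu_1\mu_2)$. The claim follows from
$2\mu_1\mu_2\le\sum_{i\ne j}x_i^2x_j^2$.
\end{proof}

\begin{lem}\label{lem:tail}
Let $q\ge q_0$, $k\le q^{1/8}$ and $A>0$, and put
\[
\Delta=\sqrt{\frac{\ell A}{\ln(2r)}}+\frac{\ell}{\ln q}+\frac{b}{q\ln q}.
\]
For every unit vector $\x$, the probability that $\mathcal G_A$ holds and
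$\big|\|R\x\|^2-1\big|>C\Delta/s$ is at most $\delta/4$.
\end{lem}
\begin{proof}
By (P1) we may assume $|x_1|\ge\dots\ge|x_n|$. Let $I_\omega$ be the set of columns
occupying the cell $\omega$. Then
\[
h:=s(\|R\x\|^2-1)=\sum_\omega\sum_{i\ne j\in I_\omega}
x_ix_j\langle\xi_{\omega i},\xi_{\omega j}\rangle .
\]
Condition on words for which $\mathcal G_A$ holds, so that
\begin{equation}\label{eq:frob}
\sum_\omega\sum_{i\ne j\in I_\omega}x_i^2x_j^2\le A.
\end{equation}
A column of $I_\omega$ that is not surplus in $\omega$ is called \emph{leading} if it
lies in $J_0$, and \emph{light} otherwise. A cell has at most 12 leading columns, and
they precede all its other columns. For $\nu\ge1$ it has at most $g_\nu$ light
columns in $J_\nu$, and each satisfies
$x_i^2\le\sum_{j\in J_{\nu-1}}x_j^2/(wg_{\nu-1})$. Therefore
\begin{equation}\label{eq:light}
\mu_\omega:=\sum_{i\text{ light in }\omega}x_i^2\le2/w.
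\end{equation}
We split $h=h_1+h_2+h_3+h_4$ according to the types of the two columns.

\emph{Pairs containing a leading column.} We have
$h_1=2\sum_\omega\sum_{j\in I_\omega}x_j\langle\xi_{\omega j},Y_{\omega j}\rangle$,
where $Y_{\omega j}$ is the sum of $x_i\xi_{\omega i}$ over the leading $i<j$. Always
$\|Y_{\omega j}\|^2\le12\sum_{i\in I_\omega,\,i<j}x_i^2$. Integrating out the columns
from the last to the first, Lemma \ref{lem:mgf}(i) and \eqref{eq:frob} give
\begin{equation}\label{eq:h1}
\E e^{\theta h_1}\le\exp(24\tau\theta^2A)\qquad(\theta\in\R).
\end{equation}

\emph{Pairs of surplus columns.} Let $Q_\omega$ be the sum of $|x_ix_j|$ over the
pairs $i\ne j$ that are both surplus in $\omega$. Within one block, by (P2), two
columns $i,j$ are both surplus in at most $\min\{D_i,D_j\}\le\sqrt{D_iD_j}$ cells.
The block thus contributes at most $(\sum_i|x_i|\sqrt{D_i})^2\le\sum_iD_i$ to
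$\sum_\omega Q_\omega$. Hence
\begin{equation}\label{eq:h2}
|h_2|\le\sum_\omega Q_\omega\le W.
\end{equation}

\emph{Pairs of a surplus column and a light column.} Let $S_\omega$ be the sum of
$x_i\xi_{\omega i}$ over the surplus columns of $\omega$. Then
$\|S_\omega\|^2\le Q_\omega+\sum_{i\text{ surplus}}x_i^2$. By \eqref{eq:frob},
\eqref{eq:light} and \eqref{eq:h2}, we have
$\sum_\omega\mu_\omega\|S_\omega\|^2\le A+2W/w$. Applying Lemma \ref{lem:mgf}(i) to
the vectors $\xi_{\omega j}$ with $j$ light in $\omega$ gives
\begin{equation}\label{eq:h3}
\E e^{\theta h_3}\le\exp\big(4\tau\theta^2(A+2W/w)\big)\qquad(\theta\in\R).
\end{equation}

\emph{Pairs of light columns.} The cells are independent. By Lemma
\ref{lem:mgf}(ii), \eqref{eq:frob} and \eqref{eq:light},
\begin{equation}\label{eq:h4}
\E e^{\theta h_4}\le\exp(16\tau\theta^2A)\qquad(|\theta|\le w/14).
\end{equation}

Apply Chernoff's bound to both tails in \eqref{eq:h1}, \eqref{eq:h3} and
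\eqref{eq:h4}. Outside an event of conditional probability $6e^{-\ell-4}$,
\[
|h|\le W+C\big(\sqrt{\tau\ell A}+\sqrt{\ell W/w}+\ell/w\big)
\le C\big(\sqrt{\tau\ell A}+W+\ell/w\big).
\]
By Theorem \ref{thm:stable}, the words satisfy $W\le8(\ell+4+b/q)/\ln q$ outside an
event of probability $e^{-\ell-4}$. Since $w\ge(\ln q)/8$ and $7e^{-4}<1/4$, the
lemma follows.
\end{proof}

\begin{thm}\label{thm:upper}
Assume \eqref{eq:range}.
\begin{itemize}
\item[(a)] We have
$\displaystyle s^*\le\frac C\epsilon\Big(\frac\ell\Lambda+\frac{\sqrt{\ell L}}{\ln B}\Big)$.
\item[(b)] If $B\ge C_0\kappa$, then
$\displaystyle s^*\le\frac C\epsilon\,T(B/\kappa)
=\frac C\epsilon\Big(\frac\ell\Lambda+\sqrt{\frac{\ell\kappa}{\ln(B/\kappa)}}\Big)$.
\end{itemize}
Both bounds are attained by a CSE matrix, preceded if necessary by an S-SSE matrix.
\end{thm}
\begin{proof}
As in \cite[Remark 8]{KN}, we first reduce $n$. If
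$n>n'=\lceil36\epsilon^{-2}\delta^{-1}\rceil$, apply the S-SSE with $n'$ rows. It is
an $(\epsilon/3,\delta/2)$-embedding by Lemma \ref{lem:sse}, and composing with it
does not increase the sparsity. We may therefore assume $n\le19N$, and hence
$2n\le e^{2L}$, provided that we construct an $(\epsilon/3,\delta/2)$-embedding.

By Lemma \ref{lem:tail}, it suffices to choose parameters with $q\ge q_0$,
$k\le q^{1/8}$ and
\begin{equation}\label{eq:goal}
sqr\le d,\qquad\PP(\mathcal G_A)\ge1/2,\qquad C\Delta\le\epsilon s/3,
\end{equation}
and to condition on $\mathcal G_A$. Unused rows are filled with zeros. Below,
$C_1\ge16$ is a large absolute constant, chosen before $C_0$.

(a) Put $T_0=\ell/\Lambda+\sqrt{\ell L}/\ln B$. By \eqref{eq:facts},
$1/\sqrt2\le T_0\le3\ell\sqrt\Lambda$. Use the random mode with
\[
s=b=\Big\lceil\frac{C_1T_0}\epsilon\Big\rceil,\qquad r=\lfloor\sqrt B\rfloor,\qquad
q=\Big\lfloor\frac d{sr}\Big\rfloor,\qquad A=\frac{\epsilon^2s^2\ln B}{C_1\ell}.
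\]
Then $\epsilon s\le2C_1T_0\le6C_1\ell\sqrt\Lambda$. Since
$\sqrt B/\epsilon=e^{\Lambda/2}$, we get
$d/(sr)\ge e^{\Lambda/2}/(6C_1\sqrt\Lambda)$, and so $q\ge e^{\Lambda/3}\ge q_0$.
The number of cells shared by two columns is binomial with mean
\[
\frac sq\le\frac{2s^2r}d\le\frac{2\epsilon^2s^2}{\ell\sqrt B}\le\frac{2C_1A}{\sqrt B}.
\]
Also $A\ln B\ge C_1L$. This number therefore exceeds $A$ with probability at most
\[
(es/(qA))^A\le B^{-A/4}\le e^{-4L}\le n^{-2}.
\]
Hence $\PP(\mathcal G_A)\ge1/2$. Finally, $\ln(2r)\ge\frac12\ln B$ and
$\ln q\ge\Lambda/3$ give
\[
\Delta\le\epsilon s\Big(\sqrt{2/C_1}+3/C_1+36C_1/\sqrt B\Big),
\]
which proves \eqref{eq:goal}.

(b) Put $\beta=B/\kappa\ge C_0$ and $T=T(\beta)$. If $\ln B\ge\Lambda/24$, then
$\sqrt{\ell L}/\ln B\le\sqrt{24\ell\kappa/\ln\beta}$, and (a) suffices. Assume
therefore that $B\le e^{\Lambda/24}$, so that $1/\epsilon\ge e^{23\Lambda/48}$. Use
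the polynomial mode with
\[
b=\Big\lceil\frac{T^2\ln\beta}{\ell\kappa}\Big\rceil,\qquad k=\lceil6\kappa\rceil,
\qquad r=\lfloor\sqrt\beta\rfloor,\qquad A=bk,
\]
and with $q$ the power of two for which $C_1T/\epsilon\le s=bq<2C_1T/\epsilon$. The
number inside the ceiling that defines $b$ is at least 1, and $T\le2\ell\kappa$.
Hence
\[
b\le\frac{2T^2\ln\beta}{\ell\kappa}\le4T\Lambda,\qquad
q\ge\frac1{4\epsilon\Lambda}\ge e^{\Lambda/3}\ge q_0 .
\]
It follows that $q^k\ge e^{2L}\ge2n$ and $k\le7\kappa\le B\le q^{1/8}$. By (P2),
$\mathcal G_A$ always holds. The number of rows is
\[
sqr=\frac{s^2r}b\le\frac{4C_1^2\ell\kappa\sqrt\beta}{\epsilon^2}
=\frac{4C_1^2d}{\sqrt\beta}\le d.
\]
Finally, $\ell A\le14T^2\ln\beta$ and $b/q\le4T\Lambda e^{-\Lambda/3}\le T$. Thus
$\Delta\le(\sqrt{28}+3+1)T\le10\epsilon s/C_1$, which proves \eqref{eq:goal}.
\end{proof}

\emph{\textbf{Remark 3}}. If $\delta\ge\epsilon^K$, then $\ell/\Lambda\le K/2$ and
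$\kappa\le1+K/2$. Part (b) then gives $d=O_K(\epsilon^{-2}\ell)$ and
$s=O_K(\epsilon^{-1}\sqrt\ell)$ for every input dimension $n$.

\subsection{Lower bound on the sparsity}
The first lemma is a version of Welch's bound \cite{Welch} for sparse vectors. It
says that a bound of Welch's type survives when the small inner products are
discarded. Passing to tensor powers is the classical device of \cite{Welch,Alon}.

\begin{lem}\label{lem:welch}
Let $\uu,\vv$ be independent, identically distributed unit vectors in $\R^d$ with at
most $s$ nonzeros, and put $Z=|\langle\uu,\vv\rangle|$. For every integer
$1\le j\le\min\{s,d\}$,
\[
\E\big[Z^{2j}\,\mathbf 1\{Z>j/(17s)\}\big]\ge\Big(\frac j{44d}\Big)^j.
\]
\end{lem}
\begin{proof}
We first prove
\begin{equation}\label{eq:welch1}
\E\big[Z^2\,\mathbf 1\{Z>1/(3s)\}\big]\ge1/(8d).
\end{equation}
Let $\Sigma=\E\uu\uu^\top$ and $\pi_a=\PP(u_a\ne0)$. Put
$U=\{a:\Sigma_{aa}\ge\pi_a/(2s)\}$ and $F=\sum_{a\in U}\Sigma_{aa}^2$. Since
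$\sum_a\pi_a\le s$ and $\operatorname{tr}\Sigma=1$, we have
$\sum_{a\in U}\Sigma_{aa}\ge1/2$, and so $F\ge1/(4d)$.

Let $Z_U=\sum_{a\in U}u_av_a$ and $\mathcal E=\{Z_U\ne0\}$. Then
\[
\E[\langle\uu,\vv\rangle Z_U]=\sum_{a\in U,\,a'\in[d]}\Sigma_{aa'}^2
\ge\sum_{a,a'\in U}\Sigma_{aa'}^2=\E Z_U^2\ge F.
\]
The Cauchy--Schwarz inequality gives
$\E[Z^2\mathbf 1_{\mathcal E}]\ge\E Z_U^2\ge F$. On the other hand,
$\PP(\mathcal E)\le\sum_{a\in U}\pi_a^2\le4s^2F$. The part of $\mathcal E$ on which
$Z\le1/(3s)$ therefore contributes at most $4F/9$. As $5F/9\ge1/(8d)$, this proves
\eqref{eq:welch1}.

Now let $\Phi(\uu)=\big(\binom j\alpha^{1/2}\uu^\alpha\big)_{|\alpha|=j}$, indexed by
the monomials of degree $j$. Then
$\langle\Phi(\uu),\Phi(\vv)\rangle=\langle\uu,\vv\rangle^j$. The unit vector
$\Phi(\uu)$ has $\binom{d+j-1}j\le(2ed/j)^j$ coordinates, of which at most
$\binom{s+j-1}j\le(2es/j)^j$ are nonzero. Apply \eqref{eq:welch1} to
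$\Phi(\uu),\Phi(\vv)$, and use $6e<17$ and $16e<44$.
\end{proof}

A \emph{$t$-vector} is a vector in $\{0,\pm1\}^n$ with exactly $t$ nonzeros. Define a
distribution $\mathcal X$ by choosing $t\in[n]$ with probability proportional to
$t^{-2}$ and then choosing a uniform $t$-vector. In the next two lemmas we assume
\begin{equation}\label{eq:M}
M:=\min\{n,1/\delta\}\ge d\ln^3d,
\end{equation}
and $R$ is a fixed $s$-sparse $d\times n$ matrix, $1\le s\le d$, that distorts
$\x\sim\mathcal X$ with probability at most $\delta$. Then
\begin{equation}\label{eq:good}
R\text{ distorts at most a fraction }2t^2\delta\text{ of the $t$-vectors}
\qquad(t\in[n]).
\end{equation}
In particular, the set $I$ of indices $i$ for which $\e_i$ is not distorted has at
least $n/2$ elements. Let $V=\{\pm\e_i:i\in I\}$, so that $|V|\ge n$. For independent
uniform $\mathbf a,\mathbf b\in V$, put
\[
Z=\frac{|\langle R\mathbf a,R\mathbf b\rangle|}{\|R\mathbf a\|\,\|R\mathbf b\|}.
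\]
The proof in \cite{NN} uses only that inner products of distinct columns are
$O(\epsilon)$. We also control their distribution below the level $\epsilon$, by the
counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST}.

\begin{lem}\label{lem:kst}
For every integer $t\ge1$, $\;\PP(Z>2\epsilon/t)\le C(\delta^{1/t^2}+n^{-1/t})$.
\end{lem}
\begin{proof}
Join $\mathbf a,\mathbf b\in V$ if $\mathbf a\ne\pm\mathbf b$ and
$\langle R\mathbf a,R\mathbf b\rangle>\epsilon/t$. Let $\rho|V|$ be the average
degree of this graph. Then $\PP(Z>2\epsilon/t)\le2\rho+2/n$. If $|V|(\rho/2)^t<2t$,
then $\rho\le4n^{-1/t}$ and we are done. So assume $|V|(\rho/2)^t\ge2t$.

By the convexity of $y\mapsto\max\{y-t,0\}^t$, there are at least
$|V|(\rho|V|/2)^t$ ways to choose a vertex and an ordered tuple of $t$ distinct
neighbors. Assign to each tuple in $V^t$ the number of its common neighbors, or zero
if it has a repeated entry. These numbers have average at least
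$|V|(\rho/2)^t\ge2t$. By convexity again, there are at least
$|V|^{2t}2^{-t}(\rho/2)^{t^2}$ tuples
$(\mathbf a_1,\dots,\mathbf a_t,\mathbf b_1,\dots,\mathbf b_t)$ of distinct vertices
in which every $\mathbf a_i$ is joined to every $\mathbf b_j$.

Opposite vertices are not joined and have no common neighbor. Each such tuple
therefore involves $2t$ distinct coordinates. With $\y=\sum\mathbf a_i$ and
$\y'=\sum\mathbf b_j$, we have
\[
\|R(\y+\y')\|^2-\|R(\y-\y')\|^2=4\langle R\y,R\y'\rangle>4\epsilon t,
\]
so one of the $2t$-vectors $\y\pm\y'$ is distorted. For a uniform tuple of $2t$
signed basis vectors with distinct coordinates, each of $\y\pm\y'$ is a uniform
$2t$-vector. By \eqref{eq:good}, the number of our tuples is at most
$16t^2\delta(2n)^{2t}\le16t^24^t\delta|V|^{2t}$. Hence
$(\rho/2)^{t^2}\le16t^28^t\delta$, which gives $\rho\le256\,\delta^{1/t^2}$.
\end{proof}

The next lemma accounts for the term $\ell/\Lambda$. That term, and the idea of
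adding columns that agree in a row, come from \cite{NN,HKLNS}. We include a proof
under our hypotheses.

\begin{lem}\label{lem:row}
There is an absolute constant $C_2\ge1$ such that
$\ell\le C_2\big(\ln d+\epsilon s\ln(ed/s)\big)$.
\end{lem}
\begin{proof}
In the columns indexed by $I$, the squared entries that are at least $1/(4s)$ add up
to at least $|I|(1-\epsilon-1/4)\ge n/8$. Hence, for some integer $i\ge0$ and
$\eta=2^i/(4s)$, those lying in $[\eta,2\eta)$ add up to at least $n/(16(i+1)^2)$.
Necessarily $\eta\le2$, so $i+1\le\log_2(16d)$. Some row contains such entries in a
set $H\subseteq I$ of columns with
\[
\eta|H|\ge\frac n{32d(i+1)^2}\ge8,
\]
where the last step uses \eqref{eq:M}. Let $\sigma_a$, $a\in H$, be the signs of
these entries. Then $\|\sum_{a\in H}\sigma_aR\e_a\|^2\ge\eta|H|^2$. The diagonal
terms contribute at most $2|H|$, so the average of
$\langle\sigma_aR\e_a,\sigma_{a'}R\e_{a'}\rangle$ over $a\ne a'$ in $H$ is at least
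$\eta/2$.

Put $t=1+\lceil6\epsilon/\eta\rceil\le7/\eta\le|H|$, and let $\y$ be the sum of
$\sigma_a\e_a$ over a uniform $t$-subset of $H$. The variable $\|R\y\|^2/t$ is at
most $2t$ and has mean at least $1-\epsilon+(t-1)\eta/2\ge1+2\epsilon$. So $\y$ is
distorted with probability at least $\epsilon/(2t)$, and \eqref{eq:good} gives
\[
2t^2\delta\ge\frac\epsilon{2t}\cdot\frac{\binom{|H|}t}{2^t\binom nt}
\ge\frac\epsilon{2t}\,e^{-t\lambda},\qquad
\lambda:=\ln\frac{2en}{|H|}\le\ln\frac{16e(i+1)^22^id}s .
\]
Here $\lambda\le C\ln d$ and $\lambda\le C(i+1)\ln(ed/s)$. Since
$t\le2+24\epsilon s2^{-i}$, we obtain
$t\lambda\le C\ln d+C\epsilon s\ln(ed/s)$. Finally,
$\ell\le\ln(4t^3/\epsilon)+t\lambda$ and $\ln(4t^3/\epsilon)\le C\ln d$.
\end{proof}

\begin{thm}\label{thm:lower}
Assume \eqref{eq:range} and \eqref{eq:M}. Every $s$-sparse matrix
$R\in\R^{d\times n}$ that distorts $\x\sim\mathcal X$ with probability at most
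$\delta$ has $s\ge cT(B)/\epsilon$. Consequently,
\[
s^*\ge\frac c\epsilon\,T(B)
=\frac c\epsilon\Big(\frac\ell\Lambda+\sqrt{\frac{\ell\kappa}{\ln B}}\Big).
\]
\end{thm}
\begin{proof}
By averaging, some realization of any $(\epsilon,\delta)$-embedding satisfies the
hypothesis. It is therefore enough to prove the first statement, and we may assume
$s\le d$. The squared ratio of the first term of $T(B)$ to the second is
$\ell\ln B/(L\Lambda)$. We distinguish two cases according to its size.

\emph{Case 1: $\ell\ln B>2C_2L\Lambda$.} Then $T(B)\le2\ell/\Lambda$, and
$\ell>2C_2\ln d$ by \eqref{eq:facts}. The function $\phi(y)=y\ln(ed/y)$ increases on
$(0,d]$, and Lemma \ref{lem:row} gives $\phi(\epsilon s)\ge\ell/(2C_2)$. For a small
constant $c$ we have $\phi(c\ell/\Lambda)\le c\ell(3+\ln(1/c))<\ell/(2C_2)$. Hence
$\epsilon s\ge c\ell/\Lambda$, as required.

\emph{Case 2: $\ell\ln B\le2C_2L\Lambda$.} It now suffices to prove
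$\epsilon s\ge c\sqrt{\ell\kappa/\ln B}$. Lemma \ref{lem:kst} with $t=1$ gives
$\PP(Z>2\epsilon)\le C_3/M$ for an absolute constant $C_3$. Let
$Y=(Z/\epsilon)\mathbf 1\{Z\le2\epsilon\}$. For $0<y\le2$, the same lemma with
$t=\lceil2/y\rceil\le4/y$, together with $L\le\ln n$, gives
\begin{equation}\label{eq:Ytail}
\PP(Y>y)\le C\big(e^{-\ell y^2/16}+e^{-Ly/4}\big).
\end{equation}
This holds trivially for $y>2$.

Let $j=\max\{1,\lfloor c_1\kappa\rfloor\}$ for a small absolute constant $c_1$. Then
$c_1\kappa/2\le j\le\kappa$. Since $N\le dM\le M^2$, we have $L\le2\ln M\le2\ell$,
and in particular $j\le d$. We claim that
\begin{equation}\label{eq:diag}
(44d/j)^j\le M/(2C_3).
\end{equation}
For $j=1$ this follows from \eqref{eq:M}. Otherwise $j\le c_1\kappa$. The case
assumption gives $\ell\le2C_2\kappa\Lambda^2$, so
$d/j=e^\Lambda\ell/j\le4C_2e^\Lambda\Lambda^2/c_1$. Hence
\[
j\ln(44d/j)\le c_1\big(3+\ln(176C_2/c_1)\big)L\le L/4\le\tfrac12\ln M
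\]
if $c_1$ is small enough, and \eqref{eq:diag} follows. The case assumption and
$j\le\kappa$ also give
\begin{equation}\label{eq:dom}
\Big(\frac{j\ln B}L\Big)^2\le j\ln B\cdot\frac{\ln B}{L\Lambda}
\le2C_2\,\frac{j\ln B}\ell .
\end{equation}
In particular, $(j/L)^2\le2C_2j/\ell$. Integrating \eqref{eq:Ytail} therefore yields
\[
(\E Y^{4j})^{1/(4j)}\le C\big(\sqrt{j/\ell}+j/L\big)\le C\sqrt{j/\ell}.
\]

Put $\bar s=\max\{s,j\}$ and $y=j/(17\epsilon\bar s)$. Apply Lemma \ref{lem:welch}
with sparsity $\bar s$. Since $Z\le1$, \eqref{eq:diag} shows that the event
$Z>2\epsilon$ accounts for at most half of the resulting lower bound. Dividing by
$\epsilon^{2j}$ and using the Cauchy--Schwarz inequality, we get
\[
\frac12\Big(\frac j{44B\ell}\Big)^j\le\E\big[Y^{2j}\mathbf 1\{Y>y\}\big]
\le\Big(\frac{Cj}\ell\Big)^j\,\PP(Y>y)^{1/2}.
\]
Thus $\PP(Y>y)\ge B^{-Cj}$. Comparison with \eqref{eq:Ytail} gives
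$\min\{\ell y^2,Ly\}\le Cj\ln B$. By \eqref{eq:dom}, either alternative implies
$y\le C\sqrt{j\ln B/\ell}$. Hence
\[
\epsilon\bar s\ge c\sqrt{\ell j/\ln B}\ge c\sqrt{\ell\kappa/\ln B}.
\]
Finally, $\ell\ge L/2$ gives $\sqrt{\ell\kappa/\ln B}\ge\kappa/\sqrt2\ge j/\sqrt2$.
For $\epsilon_0$ small this forces $\bar s>j$, so $\bar s=s$.
\end{proof}

\section{Comparison of the bounds}
\subsection{Optimal sparsity}
\begin{cor}\label{cor:tight}
Assume \eqref{eq:range} and \eqref{eq:M}. Then $s^*=\Theta(T(B)/\epsilon)$ in each of
the following cases:
\begin{itemize}
\item[(i)] $B\ge C_0^2\kappa^2$;
\item[(ii)] $\ell\ge L\Lambda^2/\ln^2B$;
\item[(iii)] $\min\{n,1/\delta\}\le d^K$ and $B\ge16C_0^2K^2$, with constants
depending on $K$.
\end{itemize}
If in case (iii) also $B=O_K(1)$, then
\[
s^*=\Theta_K\Big(\frac1\epsilon\Big(\sqrt{\ln(1/\delta)}
+\frac{\ln(1/\delta)}{\ln(1/\epsilon)}\Big)\Big).
\]
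\end{cor}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. In case (i), $B/\kappa\ge C_0\sqrt B$, and
we apply Theorem \ref{thm:upper}(b). In case (ii), the first term of Theorem
\ref{thm:upper}(a) dominates.

In case (iii), $L\le2K\ln d$. If $\ell\le\sqrt d$, then $\Lambda\ge\frac12\ln d$, so
$\kappa\le4K$ and (i) applies. If $\ell>\sqrt d$, then
$L\Lambda^2\le2K\ln^3d\le CK\ell$, and Theorem \ref{thm:upper}(a) gives
$\epsilon s^*=O_K(\ell/\Lambda)$. In both subcases
$\epsilon s^*=O_K(\sqrt\ell+\ell/\Lambda)$. The last statement follows because
$\kappa\ge1$ and $\Lambda=2\ln(1/\epsilon)+\ln B$.
\end{proof}

\subsection{Finite datasets}
The lower bound persists when the matrix may depend on the data.

\begin{cor}\label{cor:points}
Let $\epsilon\le\epsilon_0$ and $C_0\epsilon^{-2}\ln m\le d\le m^{1/5}$. There is a
set of at most $m$ points such that every $s$-sparse matrix with $d$ rows that
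distorts none of their differences satisfies
\[
s\ge\frac{c\ln m}{\epsilon\sqrt{\ln(d/\ln m)\,\ln(\epsilon^2d/\ln m)}} .
\]
For $d=O(\epsilon^{-2}\ln m)$, this is
$\Omega(\epsilon^{-1}\ln m/\sqrt{\ln(1/\epsilon)})$.
\end{cor}
\begin{proof}
Take $n=\lfloor m^{1/4}\rfloor$ and $\delta=1/n$. Then \eqref{eq:range} and
\eqref{eq:M} hold, and $L=\ell=\ln n$. For a fixed matrix $R$, a vector $\x$ is
distorted exactly when $\x\x^\top$ lies in one of two open halfspaces of $\R^{n^2}$.
Apply Lemma \ref{lem:net} to the law of $\x\x^\top$, $\x\sim\mathcal X$, with
$\gamma=\delta/2$. This gives $O(n^3\ln n)<m$ vectors, to which we add the origin. A
matrix that distorts none of them distorts $\x\sim\mathcal X$ with probability at
most $\delta$. Theorem \ref{thm:lower} then gives
$\epsilon s\ge c\ell/\sqrt{\Lambda\ln B}$.
\end{proof}

\emph{\textbf{Remark 4}}. Let $m=\lceil\epsilon^{-K}\rceil$ with $K\ge11$ fixed, let
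$\epsilon\to0$, and let $d$ be a sufficiently large constant multiple of
$\epsilon^{-2}\ln m$. By Corollary \ref{cor:points} and Remark 3, the sparsity needed
for the worst set of $m$ points is $\Theta_K(\epsilon^{-1}\sqrt{\ln m})$. The earlier
results placed it between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-1}\ln m)$. The
restriction $d\le m^{1/5}$ is stronger than the one in \cite{NN}, where $d$ may be
nearly linear in $m$.

\section{Conclusion}
Sampling rows without replacement does not allow one nonzero per column in the
optimal dimension. Sampling codewords without replacement does improve on the
Kane--Nelson sparsity, and the CSE is optimal among all real matrices in the ranges
of Corollary \ref{cor:tight}. The results are asymptotic. The constants were not
optimized, and no claim about empirical performance is made.

Two questions remain. First, outside those ranges, Theorems \ref{thm:upper}(a) and
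\ref{thm:lower} differ by a factor of at most $O(\sqrt{\Lambda/\ln B})$. This is the
square root of the gap between \cite{Cohen} and \cite{NN}, but it is not a constant.
What is the optimal sparsity when $B$ is bounded and $n=1/\delta$ is superpolynomial
in $d$? Second, how does $s^*$ behave when \eqref{eq:M} fails, in particular for
failure probabilities larger than $1/d$?

\begin{thebibliography}{99}
\bibitem{CZM} L.~Chen, S.~Zhou, J.~Ma, Stable sparse subspace embedding for
dimensionality reduction, arXiv:2002.02844, 2020.
\bibitem{JL} W.~B. Johnson, J.~Lindenstrauss, Extensions of Lipschitz mappings into a
Hilbert space, Contemp. Math. 26 (1984) 189--206.
\bibitem{JW} T.~S. Jayram, D.~P. Woodruff, Optimal bounds for Johnson--Lindenstrauss
transforms and streaming problems with subconstant error, ACM Trans. Algorithms 9
(2013).
\bibitem{LN} K.~G. Larsen, J.~Nelson, Optimality of the Johnson--Lindenstrauss lemma,
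in: FOCS, 2017.
\bibitem{Jain} V.~Jain, The sharp dimension bound in the Johnson--Lindenstrauss
lemma, arXiv:2608.13782, 2026.
\bibitem{Ach} D.~Achlioptas, Database-friendly random projections:
Johnson--Lindenstrauss with binary coins, J. Comput. Syst. Sci. 66 (2003) 671--687.
\bibitem{DKS} A.~Dasgupta, R.~Kumar, T.~Sarl\'os, A sparse Johnson--Lindenstrauss
transform, in: STOC, 2010.
\bibitem{KN} D.~M. Kane, J.~Nelson, Sparser Johnson--Lindenstrauss transforms, J. ACM
61 (2014). Numbering as in arXiv:1012.1577.
\bibitem{Cohen} M.~B. Cohen, Nearly tight oblivious subspace embeddings by trace
inequalities, in: SODA, 2016.
\bibitem{Jag} M.~Jagadeesan, Understanding sparse JL for feature hashing, in:
NeurIPS, 2019.
\bibitem{HKLNS} M.~M. H{\o}gsgaard, L.~Kamma, K.~G. Larsen, J.~Nelson,
C.~Schwiegelshohn, Sparse dimensionality reduction revisited, in: ICML, 2024.
\bibitem{Hei} D.~Heidary, SparseStack is an optimal oblivious subspace embedding,
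arXiv:2609.02978, 2026.
\bibitem{NN} J.~Nelson, H.~L. Nguyen, Sparsity lower bounds for dimensionality
reducing maps, in: STOC, 2013.
\bibitem{HW} D.~Haussler, E.~Welzl, $\epsilon$-nets and simplex range queries,
Discrete Comput. Geom. 2 (1987) 127--151.
\bibitem{TZ} M.~Thorup, Y.~Zhang, Tabulation based 4-universal hashing with
applications to second moment estimation, in: SODA, 2004.
\bibitem{KS} W.~H. Kautz, R.~C. Singleton, Nonrandom binary superimposed codes, IEEE
Trans. Inform. Theory 10 (1964) 363--377.
\bibitem{DeV} R.~A. DeVore, Deterministic constructions of compressed sensing
matrices, J. Complexity 23 (2007) 918--925.
\bibitem{HT} J.~B.~T. Houen, M.~Thorup, A sparse Johnson--Lindenstrauss transform
using fast hashing, arXiv:2305.03110, 2023.
\bibitem{Welch} L.~R. Welch, Lower bounds on the maximum cross correlation of
signals, IEEE Trans. Inform. Theory 20 (1974) 397--399.
\bibitem{Alon} N.~Alon, Perturbed identity matrices have high rank: proof and
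applications, Combin. Probab. Comput. 18 (2009) 3--15.
\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os, P.~Tur\'an, On a problem of
K.~Zarankiewicz, Colloq. Math. 3 (1954) 50--57.
\end{thebibliography}
\end{document}
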